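# Transit Times Cost at Most One Slot in Last Truck Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the last truck model of Benidis, Paschos, Gross and Iosifidis, with direct lanes, integer transit times, and a fixed number of trucks that each facility can handle per slot. We ask how long before its deadline a last truck may have to leave if every lane is to be served. Let $w$ be the largest number of slots that a single facility needs for its own trucks. With equal transit times and a common cutoff the answer is $w-1$ slots, by König's edge colouring theorem. With arbitrary transit times, greedy scheduling guarantees only $2w-2$. We prove that $w$ slots are always enough, and that $w-1$ are enough whenever $w$ is even or the capacities have a common divisor greater than one. The schedule is found in deterministic polynomial time and does not depend on demand or inventory. The main tool is an exact feasibility criterion for periodic schedules when the capacities have such a common divisor. It is a network analogue of M. Hall's zero-sum theorem, and it yields the capacity-two analogue of the delay colouring conjecture of Haxell, Wilfong and Winkler. We do not settle that conjecture itself, nor whether the one extra slot is ever needed.

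## 1 Introduction

### 1.1 Motivation

In next-day delivery, the last truck from a Fulfillment Center (FC) to a Delivery Station (DS) determines which orders can still be promised for the following day. Ideally it leaves at its deadline, the latest slot from which it reaches the DS by the cutoff. Benidis et al. (2023) observe that dock capacities at both ends force many trucks to leave earlier. They maximize the demand that remains covered, and show that this is hard even to approximate beyond $1-1/e$.

We ask a different question about their model: *how much earlier must the trucks leave?* The answer bounds the effect of the docks in units of time, for all demand forecasts and inventory placements at once.

A facility with $n$ lanes and capacity $c$ needs $\lceil n/c\rceil$ slots. Call the largest such number the *congestion* $w$. If all transit times and cutoffs are equal, König's theorem fits the whole network into $w$ slots. With unequal transit times, trucks that leave together no longer arrive together, and the alternating path argument behind that theorem fails. Placing trucks greedily can take $2w-1$ slots. We show that this factor of two can be replaced by at most one additional slot.

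### 1.2 Contributions

Our main result, Theorem 2, lets each lane have its own window of $W$ consecutive departure slots. The table lists values of $W$ that suffice for all windows. Rows three and four were proved for unit capacities.

| Setting | Sufficient $W$ | Source |
|---|---|---|
| Equal transit times | $w$ | Galvin (1995) |
| Any transit times | $2w-1$ | greedy |
| Any transit times, no parallel lanes | $(1+o(1))w$ | Alon and Asodi (2007) |
| Any transit times, $w=3$ or $4$ | $w+1$ | Georgakopoulos (2013); Edwards and Kennedy (2020) |
| Any transit times | $w+1$ | this paper |
| Any transit times, $w$ even | $w$ | this paper |
| Any transit times, capacities with a common divisor $\ge 2$ | $w$ | this paper |

For no network can a value below $w$ suffice for all windows. If the congestion is attained at a DS, our schedule minimizes the largest earliness to within one slot, and exactly in the last two settings (Corollary 1). Without that assumption the exact minimum is NP-hard to compute (Theorem 1). The schedule also has a coverage guarantee that holds for every demand (Corollary 2).

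The proof goes through periodic schedules. Suppose the network is connected and its capacities have a common divisor $\kappa\ge2$. Then the only obstructions to a periodic schedule are the degree bounds and a single congruence on the sum of the transit times (Theorem 3, Section 5). This criterion fails for unit capacities. We reach unit capacities in Section 6 by folding a window of $2m$ slots onto a period of $m$ slots with capacity two, and then unfolding the solution.

## 2 Literature Review

Benidis et al. (2023) express last truck scheduling as submodular maximization over two partition matroids, for which Lee et al. (2010) give a ratio of $1/2-\epsilon$. Brubaker et al. (2025) treat a richer model with constraint programming and random-key optimizers. These works optimize coverage for a given demand. We know of no earlier study of the earliness that the docks force.

The closest mathematical work concerns optical networks with propagation delays (Ross et al., 2003; Keslassy et al., 2004), where schedules are periodic and capacities equal one. Haxell et al. (2001) conjectured that period $\Delta+1$ suffices for every bipartite multigraph of maximum degree $\Delta$. For two vertices this follows from a theorem of Hall (1952): a sequence of $m$ elements of an abelian group of order $m$ is the difference of two orderings of the group exactly when its sum is zero.

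Alon and Asodi (2007) proved that period $(1+o(1))\Delta$ suffices for simple graphs, and verified the conjecture for some multigraphs algebraically. Molloy and Postle (2022) obtained the asymptotic bound for the more general edge correspondence colourings of simple graphs. The cases $\Delta=3$ and $\Delta=4$ are due to Georgakopoulos (2013) and Edwards and Kennedy (2020). A schedule of period $W$ fits into any windows of length $W$, which gives the entries in the table.

Without delays, Galvin (1995) shows that arbitrary lists of $\Delta$ slots suffice. Our theorem allows delays but requires the lists to be intervals.

As for techniques, we use the equitable edge colourings of de Werra (1971). Our chains are modelled on the alternating paths of König (1916) and on Hall's exchange argument. The unfolding step adapts the usual proof that even cycles are 2-choosable (Erdős et al., 1979).

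## 3 Problem Definition

### 3.1 System Model

**Network:** The FCs $\mathcal I$ and the DSs $\mathcal J$ are the two sides of a bipartite multigraph with a nonempty set $\mathcal E$ of *lanes*. Lane $e$ has an integer transit time $\delta_e$. Each facility $v$ has an integer capacity $c_v\ge1$, which is outbound at an FC and inbound at a DS. The congestion and the inbound congestion are
$$w=\max_{v\in\mathcal I\cup\mathcal J}\lceil \deg(v)/c_v\rceil,\qquad w^{\rm(ib)}=\max_{j\in\mathcal J}\lceil \deg(j)/c_j\rceil .$$

**Deadlines:** DS $j$ has an integer cutoff $t^{\rm(ad)}_j$. The deadline of lane $e=(i,j)$ is $t^{\rm(dd)}_e=t^{\rm(ad)}_j-\delta_e$.

**Products and demand:** FC $i$ stocks a set $\mathcal K_i$ of products. The demand for product $k$ at DS $j$ that becomes ready in slot $\tau\in\{1,\dots,T\}$ is $d_{jk\tau}\ge0$. All cutoffs are at most $T$.

### 3.2 Decision Variables and Earliness

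A *schedule* $\mathbf t\in\mathbb Z^{\mathcal E}$ gives each lane a departure slot $t_e$, and hence an arrival slot $t_e+\delta_e$. It is *feasible* if, in each slot, at most $c_i$ trucks leave each FC $i$ and at most $c_j$ trucks reach each DS $j$. It is *on time* if $t_e\le t^{\rm(dd)}_e$ for all $e$. The *earliness* of $e$ is $t^{\rm(dd)}_e-t_e$.

The covered demand $g(\mathbf t)$ is the sum of those $d_{jk\tau}$ for which some lane $e=(i,j)$ has $k\in\mathcal K_i$ and $t_e\ge\tau$. A truck with $t_e\le0$ covers nothing and can be cancelled. Let $\mathtt{opt}$ be the maximum of $g$ over feasible on-time schedules, and put
$$U(s)=g(\mathbf t^{\rm(dd)}-s\mathbf 1).$$
This is the best coverage with unlimited docks when all cutoffs are $s$ slots earlier. In particular, $\mathtt{opt}\le U(0)$.

If every lane has earliness at most $s$, then $g(\mathbf t)\ge U(s)$ for all inventories and demands. Without parallel lanes, this guarantee conversely forces earliness at most $s$ on every lane $e=(i,j)$ with $t^{\rm(dd)}_e>s$. To see this, take a product stocked only at $i$ and one order at $j$ in slot $t^{\rm(dd)}_e-s$. We therefore study
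$$s^\star=\min\Big\{\max_{e}\,\big(t^{\rm(dd)}_e-t_e\big):\ \mathbf t\text{ is feasible and on time}\Big\}.$$

### 3.3 Problem Variations

**Window problem:** Given $W\ge1$ and integers $a_e$, find a feasible schedule with $a_e\le t_e<a_e+W$ for all $e$.

**Periodic problem:** Given $m\ge1$, find $\mathbf r\in\mathbb Z_m^{\mathcal E}$ such that each residue occurs at most $c_i$ times among the values $r_e$ at each FC $i$, and at most $c_j$ times among the values $r_e+\delta_e$ at each DS $j$.

## 4 Theoretical Analysis

### 4.1 Complexity Analysis

**Theorem 1.** *Deciding whether $s^\star\le2$ is NP-complete, even with unit capacities, no parallel lanes, a common cutoff, transit times in $\{1,2,3\}$ and at most three lanes per DS.*

**Proof.** The reduction is from timetabling; see Appendix A.1.

### 4.2 Guarantees

**Theorem 2.** *Let $W\ge w$. Suppose that $W$ is even, or that the capacities have a common divisor $\kappa\ge2$. Then the window problem has a solution for all integers $\delta_e$ and $a_e$, and one can be found in deterministic polynomial time.*

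**Theorem 3.** *Suppose that the network is connected and the capacities have a common divisor $\kappa\ge2$. The periodic problem has a solution if and only if*

1. *$\deg(v)\le c_vm$ for every facility $v$, and*
2. *if equality holds at every facility, then $\sum_e\delta_e\equiv0\pmod m$.*

*A solution can then be found in time polynomial in the input size, $m$ and $\sum_v c_v$.*

**Proof.** Both theorems follow from the lemmas of Sections 5 and 6; see Appendices A.9 and A.10.

In particular, with capacity two everywhere, period $m$ suffices for every bipartite multigraph of maximum degree at most $2m-1$. The conjecture of Haxell et al. is the same statement for capacity one and degree $m-1$.

Put $\bar w=w$ if $w$ is even or the capacities have a common divisor greater than one. Otherwise put $\bar w=w+1$.

**Corollary 1.** *Every instance satisfies $w^{\rm(ib)}-1\le s^\star\le\bar w-1$. If the transit times are equal and the cutoff is common, then $s^\star\ge w-1$.*

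**Proof.** For the upper bound, apply Theorem 2 with $W=\bar w$ and $a_e=t^{\rm(dd)}_e-\bar w+1$. For the lower bound, DS $j$ needs $\lceil\deg(j)/c_j\rceil$ different arrival slots, none after its cutoff. When all deadlines are equal, the same count applies at the FCs. ∎

**Corollary 2.** *One feasible on-time schedule, computable in polynomial time, satisfies $g(\mathbf t)\ge U(\bar w-1)$ for all inventories and demands. If each $d_{jk\tau}$ is constant in $\tau$ and all deadlines lie in $[D,T]$ with $D\ge1$, then $g(\mathbf t)\ge\big(1-(\bar w-1)/D\big)\,\mathtt{opt}$.*

**Proof.** Use the schedule of Corollary 1. For the second claim, fix $j$ and $k$, and let $\theta\ge D$ be the latest deadline of a lane that can bring $k$ to $j$, if there is one. Then $U(0)$ counts $\theta$ slots of this demand, and $U(\bar w-1)$ counts at least $\theta-\bar w+1$. ∎

## 5 Solving the Periodic Problem

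### 5.1 Overview

Splitting facilities and adding dummy lanes reduces both theorems to the following setting, which we assume in Lemmas 1–8:

> The network is a connected $\kappa m$-regular bipartite multigraph, with $\kappa\ge2$ and $m\ge1$.

An *assignment* is any $\mathbf r\in\mathbb Z_m^{\mathcal E}$. A *cell* is a pair $u=(v,s)$ of a facility and a residue, and $u+\gamma$ denotes $(v,s+\gamma)$. Lane $e=(i,j)$ occupies the cells $(i,r_e)$ and $(j,r_e+\delta_e)$. The lanes are thus the edges of a bipartite multigraph on the cells, the *cell graph*. To *shift* $e$ by $\gamma$ is to add $\gamma$ to $r_e$, which moves both of its ends.

The *load* $\ell(u)$ is the degree of $u$ in the cell graph, and $\mathbf 1_u$ is the unit vector at $u$. A cell is *heavy* if its load exceeds $\kappa$, and *light* if its load is below $\kappa$. The *excess* of a facility is the sum of $\max(\ell(u)-\kappa,0)$ over its cells. By regularity, this equals the total shortfall of its light cells. Let $\Phi$ be the total excess, and call an assignment *optimal* if it minimizes $\Phi$. We will show that the minimum is at most one.

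### 5.2 Chains

Shifting a lane out of a heavy cell can overload a cell at its other end. A second lane must then move, and so on. With delays, such a sequence may return to a lane that has already moved. Capacity $\kappa\ge2$ lets us prevent this by deciding in advance which lanes may move forward and which backward.

A colouring of the lanes with $\kappa$ colours is *equitable* if each colour occurs $\lfloor\ell(u)/\kappa\rfloor$ or $\lceil\ell(u)/\kappa\rceil$ times at each cell $u$. To find one, split each cell into pieces of degree $\kappa$ and at most one smaller piece. Then apply König's theorem: a bipartite multigraph of maximum degree at most $\kappa$ has a proper $\kappa$-edge-colouring, computable in polynomial time.

**Lemma 1.** *Let $x$ be heavy, and let $z=x+\gamma$ have load at most $\kappa$. Fix an equitable colouring and a colour, red, that occurs at least twice at $x$. Write $u^*=u+\gamma$ for cells on the same side of the network as $x$, and $u^*=u-\gamma$ for the others. There are distinct cells $x=p_0,p_1,\dots,p_n=q$, with $n\ge1$, and distinct lanes $e_1,\dots,e_n$ with these properties.*

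*(i) Lane $e_h$ occupies $p_{h-1}$ and $p_h^*$, and a shift by $\gamma$ or $-\gamma$ moves it to $p_{h-1}^*$ and $p_h$. After all $n$ shifts the loads are*
$$\ell'=\ell-\mathbf 1_x+\mathbf 1_z+\mathbf 1_q-\mathbf 1_{q^*}.$$

*(ii) Either $\ell(q)<\kappa$ or $(\ell-\mathbf 1_x)(q^*)>\kappa$.*

*(iii) A lane occupying $z$ is among the $e_h$ only if it is red and $q\ne z$.*

**Proof.** See Appendix A.2.

We call this sequence of shifts a *chain* from $x$ towards $z$.

**Lemma 2.** *A chain from a heavy cell $x$ towards a light cell $y=x+\gamma$ does not increase $\Phi$. If $\Phi$ is unchanged, then $\ell(y)=\kappa-1$ and*
$$\ell'=\ell-\mathbf 1_x+2\cdot\mathbf 1_y-\mathbf 1_{y+\gamma}.$$
*In that case, after the chain $y$ is heavy, $y+\gamma$ is light, and $y$ holds all its former lanes and a former lane of $x$.*

**Proof.** See Appendix A.3.

A chain as in Lemma 2 that leaves $\Phi$ unchanged is a *slide*. When a facility has two units of shortfall, slides perform Euclid's algorithm on their distances from a heavy cell. This cannot continue indefinitely.

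**Lemma 3.** *If some facility has excess at least two, then $\Phi$ can be decreased with at most $2m$ chains.*

**Proof.** See Appendix A.3.

### 5.3 Moving a Defect

By Lemma 3, an optimal assignment has two kinds of facilities. A *perfect* facility has all loads equal to $\kappa$. Every other facility has a *defect*: a cell $x$ of load $\kappa+1$ and a cell $y$ of load $\kappa-1$, with all other loads equal to $\kappa$. The *gap* of the defect is the residue $\gamma\ne0$ with $y=x+\gamma$.

**Definition 1 (Step).** A *step* along a lane $e$ of the heavy cell $x$ shifts $e$ by the gap, so that it moves into $y$.

**Lemma 4.** *In an optimal assignment, let a defect at $v$ with gap $\gamma$ take a step along a lane $e$ with other end $v'$. Then $v'$ was perfect before the step. Afterwards the assignment is optimal, $v$ is perfect, and $v'$ has a defect with gap $-\gamma$. Its heavy cell is the one that $e$ entered, and its light cell is the one that $e$ left.*

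**Proof.** See Appendix A.4.

We say that the defect has moved to $v'$. In an optimal assignment, every chain from the heavy to the light cell of a defect is a slide. It is also a sequence of steps: by Lemma 1(i), Lemma 4 and induction, the defect after $h$ shifts is $(p_h,p_h^*)$.

Fix a defect with gap $\gamma$. A *block* is a set of cells of the form $\{u,u+\gamma,u+2\gamma,\dots\}$. Contracting each block of the cell graph gives the *block graph*. The *region* of the defect is the component of the block graph that contains it. Steps of this defect change neither the block graph nor the region.

A *tour* consists of as many successive slides as there are cells in a block. During a tour, every pair $(u,u+\gamma)$ in the starting block is the defect at some moment.

**Lemma 5.** *Consider a defect at facility $v$ in an optimal assignment.*

*(a) Steps can take the defect to any block $B$ of its region, and can place any given lane incident with $B$ in its heavy cell there.*

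*(b) For every lane $e$ at $v$, there is an optimal assignment with the same defective facilities in which $e$ occupies the heavy cell of $v$.*

**Proof.** See Appendix A.5.

A defect can therefore cross any lane at its facility, while Lemma 4 forbids two defects to meet.

**Lemma 6.** *An optimal assignment has $\Phi\le1$. It has $\Phi=0$ if and only if $\sum_e\delta_e\equiv0\pmod m$.*

**Proof.** See Appendix A.6.

## 6 Solving the Window Problem

### 6.1 Separating the Last Defect

Now let window starts $a_e$ be given. The *base slot* $b_e$ is the integer in $[a_e,a_e+m)$ congruent to $r_e$. For $e=(i,j)$, define the local window starts and local base slots by
$$a_{e,i}=a_e,\quad a_{e,j}=a_e+\delta_e,\qquad b_{e,i}=b_e,\quad b_{e,j}=b_e+\delta_e .$$
The lanes of one cell have congruent local base slots, but these need not be equal. We use this freedom to make the remaining defect harmless.

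**Lemma 7.** *There is an optimal assignment whose heavy cell, if it has one, holds two lanes with different local base slots.*

**Proof.** See Appendix A.7.

For such an assignment, the schedule $t_e=b_e$ is feasible with capacity $\kappa$ at every facility.

### 6.2 Unfolding to Unit Capacities

A window of length $2m$ contains two slots of each residue. When $\kappa=2$, the cell graph is almost a union of even cycles, and we can choose between these two slots without a collision.

**Lemma 8.** *Let $\kappa=2$, and take an assignment as in Lemma 7. There is a schedule with $t_e\in\{b_e,b_e+m\}$ for all $e$ that is feasible with capacity one at every facility.*

**Proof.** See Appendix A.8.

**Algorithm 1: Scheduling in windows of length $\bar w$**

1. If the capacities have a common divisor $\kappa\ge2$, set $m=\bar w$. Otherwise set $\kappa=2$ and $m=\bar w/2$.
2. Split and pad the network until it is $\kappa m$-regular. Treat each component separately, starting from $\mathbf r=\mathbf 0$.
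3. While $\Phi\ge2$, decrease $\Phi$ by Lemma 3 or by moving one defect towards another.
4. If $\Phi=1$, run the construction of Lemma 7.
5. Return $t_e=b_e$ in the first case of line 1, and the schedule of Lemma 8 in the second.

## 7 Limits of the Guarantees

**Theorem 3 fails for unit capacities.** Take $K_{3,3}$ with both sides indexed by $\mathbb Z_3$, and let $m=3$ and $\delta_{ij}\equiv ij$. Both conditions of the theorem hold.

Every permutation of $\mathbb Z_3$ is affine with nonzero slope. A solution would therefore be affine in each index, say $r_{ij}=\alpha+\beta i+\gamma j+\eta ij$. At the FCs, the slope $\gamma+\eta i$ must be nonzero for all $i$, so $\eta=0$. At the DSs, the slope $\beta+(\eta+1)j$ must be nonzero for all $j$, so $\eta=-1$. Hence no solution exists.

**Degrees cannot be replaced by overlaps.** In Theorem 2 it is not enough that each slot at $v$ lies in at most $c_vW$ windows, although this gives a fractional schedule. Take $W=2$, unit capacities, and windows that end at the deadlines. There are five DSs, with lane pairs $\{A,\bar A\}$, $\{B,\bar B\}$, $\{C,\bar C\}$, $\{D,\bar D\}$ and $\{X,\bar X\}$. Four FCs have the lanes
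$$(C,X,A),\qquad(D,\bar X,B),\qquad(\bar D,\bar A),\qquad(\bar C,\bar B),$$
with consecutive increasing deadlines in the order shown. Each slot at each facility lies in at most two windows.

Call a lane true if it leaves at its deadline. Exactly one lane of each pair is true, and at an FC a true lane forces the next one to be true. Thus $X\Rightarrow A\Rightarrow D\Rightarrow\bar X\Rightarrow B\Rightarrow C\Rightarrow X$, a contradiction.

## 8 Discussion & Conclusions

Fix the lanes and the capacities. The worst value of $s^\star$ over all transit times and cutoffs is $w-1$ or $w$. It equals $w-1$ when $w$ is even or the capacities have a common divisor greater than one. A retailer can thus bound the time lost at the docks by examining each facility alone.

We do not know whether the extra slot is ever needed in the remaining case. The smallest case we leave open is $w=3$ with unit capacities, and the first example of Section 7 shows that the periodic criterion is unavailable there. It would also be useful to bound the earliness of each lane by the larger congestion of its own two ends, and to allow windows with forbidden slots.

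## References

Alon, N. and Asodi, V. (2007). Edge colouring with delays. *Combinatorics, Probability and Computing* 16(2), 173–191.

Benidis, K., Paschos, G., Gross, M. and Iosifidis, G. (2023). Last truck scheduling for middle-mile next-day delivery coverage. arXiv:2310.18388.

Brubaker, K., Booth, K. E. C., Schuetz, M. J. A., Loick, P., Shen, J., Ramamurthy, A. and Paschos, G. (2025). Optimization of next-day delivery coverage using constraint programming and random key optimizers. arXiv:2504.18749.

de Werra, D. (1971). Equitable colorations of graphs. *Revue française d'informatique et de recherche opérationnelle* 5, 3–8.

Edwards, K. and Kennedy, W. S. (2020). Delay colouring in quartic graphs. *Electronic Journal of Combinatorics* 27(3), P3.26.

Erdős, P., Rubin, A. L. and Taylor, H. (1979). Choosability in graphs. *Congressus Numerantium* 26, 125–157.

Even, S., Itai, A. and Shamir, A. (1976). On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing* 5(4), 691–703.

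Galvin, F. (1995). The list chromatic index of a bipartite multigraph. *Journal of Combinatorial Theory B* 63, 153–158.

Georgakopoulos, A. (2013). Delay colourings of cubic graphs. *Electronic Journal of Combinatorics* 20(3), P45.

Hall, M., Jr. (1952). A combinatorial problem on abelian groups. *Proceedings of the AMS* 3(4), 584–587.

Haxell, P. E., Wilfong, G. T. and Winkler, P. (2001). Delay coloring and optical networks. Preprint.

Keslassy, I., Kodialam, M., Lakshman, T. V. and Stiliadis, D. (2004). Scheduling schemes for delay graphs with applications to optical packet networks. *Proceedings of IEEE HPSR*.

König, D. (1916). Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Mathematische Annalen* 77, 453–465.

Lee, J., Sviridenko, M. and Vondrák, J. (2010). Submodular maximization over multiple matroids via generalized exchange properties. *Mathematics of Operations Research* 35(4), 795–806.

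Molloy, M. and Postle, L. (2022). Asymptotically good edge correspondence colourings. *Journal of Graph Theory* 100(3), 559–577.

Ross, K., Bambos, N., Kumaran, K., Saniee, I. and Widjaja, I. (2003). Scheduling bursts in time-domain wavelength interleaved networks. *IEEE Journal on Selected Areas in Communications* 21(9), 1441–1451.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Membership in NP is clear. Even et al. (1976) prove that the following problem is NP-complete. There are three hours. Each teacher is available in two or three of them and must meet that many specified classes, once each. Classes are always available, and no teacher or class may have two meetings in one hour. We may assume that each class has at most three teachers.

Create an FC for each teacher, a DS for each class, and a lane with deadline $3$ for each meeting. All capacities are one. For a teacher who is unavailable in hour $h$, add:

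- a new DS $j$, and a lane $e$ from the teacher to $j$ with deadline $h$;
- two new FCs, each with a lane to $j$ of deadline $1$;
- at each new FC, three more lanes of deadline $3$, each to its own new DS.

The common cutoff $4$ and transit times in $\{1,2,3\}$ realize these deadlines.

Suppose every earliness is at most two. The three extra lanes at a new FC fill slots $1,2,3$, so its lane to $j$ has positive earliness. The three lanes into $j$ must have distinct earliness values. Hence $e$ has earliness zero and takes slot $h$ at the teacher's FC. Conversely, the added lanes can be scheduled in this way. So $s^\star\le2$ exactly when a timetable exists. ∎

### A.2 Proof of Lemma 1

Choose a second colour, blue, and define a digraph on the cells. Consider a lane that occupies $u$ on the side of $x$ and $u'$ on the other side. If it is red, it gives the arc $u\to u'+\gamma$ and is to be shifted by $\gamma$. If it is blue, it gives the arc $u'\to u-\gamma$ and is to be shifted by $-\gamma$. Other lanes give no arc.

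In both cases, the lane of an arc $p\to q$ occupies $p$ and $q^*$, and its shift moves it to $p^*$ and $q$. The loads change by
$$(\mathbf 1_q-\mathbf 1_{q^*})-(\mathbf 1_p-\mathbf 1_{p^*}).\tag{1}$$
The out-degree of a cell $p$ counts the lanes of one colour at $p$. Its in-degree counts the lanes of the other colour at $p^*$.

The cell $x$ has out-degree at least two. It has in-degree at most one, since $x^*=z$ has load at most $\kappa$. No arc leaves the set of cells reachable from $x$, so the in-degrees in this set sum to at least the out-degrees. Hence some reachable $q\ne x$ has in-degree greater than its out-degree.

Take a simple directed path from $x$ to $q$. Its lanes are distinct because each lane gives at most one arc. Summing (1) along the path proves (i).

For (ii), suppose $\ell(q)\ge\kappa$. Every colour occurs at $q$, so its out-degree is at least one and its in-degree is at least two. Some colour is therefore repeated at $q^*$, which gives $\ell(q^*)\ge\kappa+1$. If $q^*=x$, this colour is blue. Red is repeated at $x$ too, and all colours occur there, so $\ell(x)\ge\kappa+2$.

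For (iii), a blue lane at $z$ gives an arc into $x$, which the path does not use. A red lane at $z$ gives an arc out of $z$, which the path can use only if $q\ne z$. ∎

### A.3 Proofs of Lemmas 2 and 3

**Lemma 2.** The vector $\ell_1=\ell-\mathbf 1_x+\mathbf 1_y$ has total excess $\Phi-1$. Adding $\mathbf 1_q-\mathbf 1_{q^*}$ raises this by at most one, and raises it only if $\ell_1(q)\ge\kappa$ and $\ell_1(q^*)\le\kappa$.

Suppose both inequalities hold. The second excludes the second alternative of Lemma 1(ii), so $\ell(q)<\kappa\le\ell_1(q)$. This forces $q=y$ and $\ell(y)=\kappa-1$, and the formula for $\ell'$ follows. We have $\ell'(y)=\kappa+1$ and $\ell'(y+\gamma)=\ell_1(q^*)-1<\kappa$. By Lemma 1(iii) no lane leaves $y$, while $e_1$ moves from $x$ into $y$. ∎

**Lemma 3.** Let $x$ be a heavy cell of the facility. The shortfall there is at least two. So there are integers $1\le\gamma\le\eta\le m-1$ such that $x+\gamma$ and $x+\eta$ are light, and $\ell(x+\gamma)\le\kappa-2$ if $\gamma=\eta$.

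Run a chain from $x$ towards $y=x+\gamma$. If $\Phi$ does not decrease, Lemma 2 gives $\ell(y)=\kappa-1$, so $\gamma<\eta$. Now $y$ is heavy and $y+\gamma$ is light. The cell $x+\eta=y+(\eta-\gamma)$ is still light. If it equals $y+\gamma$, its load has dropped to at most $\kappa-2$.

We are thus in the same situation, with $y$ in place of $x$ and with $\gamma,\eta-\gamma$ (reordered if necessary) in place of $\gamma,\eta$. The sum of these two positive integers has decreased. It was initially below $2m$, so one of the first $2m$ chains decreases $\Phi$. ∎

### A.4 Proof of Lemma 4

The step makes $v$ perfect, which removes one unit of excess. At $v'$ one lane changes cell, which adds at most one unit. By optimality it adds exactly one, and the new assignment is optimal. By Lemma 3 the excess of $v'$ is now at most one, so it was zero before. The cell that $e$ entered is therefore heavy, and the cell that it left is light. ∎

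### A.5 Proof of Lemma 5

**(a)** Suppose first that the defect is in $B$, and let $e$ be a lane incident with $B$. Run a tour.

If $e$ is never shifted, it stays in one cell of $B$, and that cell is heavy at some moment. If $e$ is shifted, it lies in the heavy cell of the defect just before that step and just after it, once at each of its ends. One of these ends is in $B$. In either case we can stop at a moment when the defect is in $B$ and $e$ occupies its heavy cell.

One more step along $e$ takes the defect to the block at the other end of $e$. Repeating this along a path of the block graph reaches any block of the region.

**(b)** If $e$ belongs to the region, apply (a) to its block at $v$. By Lemma 4, the other defects are unaffected.

Otherwise, let $x$ be the heavy cell of $v$ and let $z$ be the cell of $e$ at $v$. Then $z$ lies outside the block of the defect, so $\ell(z)=\kappa$. Moreover, $e$ and $x$ lie in different components of the cell graph. Take an equitable colouring with red repeated at $x$, and permute the colours in the component of $e$ so that $e$ is not red. Run a chain from $x$ towards $z$. By Lemma 1(iii), $e$ stays in $z$.

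The vector $\ell_1=\ell-\mathbf 1_x+\mathbf 1_z$ has total excess $\Phi$. By Lemma 1(ii) and $\ell(z)=\kappa$, either $\ell_1(q)<\kappa$ or $\ell_1(q^*)>\kappa$. So adding $\mathbf 1_q-\mathbf 1_{q^*}$ does not increase the excess, and the new assignment is optimal.

Loads change only at $v$ and at the facility of $q$, which was defective by Lemma 1(ii). No new facility becomes defective, and there are still $\Phi$ defective facilities, so they are the same ones. Finally, $q\ne x$ gives $q^*\ne z$, so $z$ is now heavy. ∎

### A.6 Proof of Lemma 6

Suppose there are two or more defective facilities, and take a shortest path in the network between two of them. Apply Lemma 5(b) to its first lane, and take a step along that lane. If the path has length one, this contradicts Lemma 4. Otherwise we obtain an optimal assignment with two defects at a smaller distance, and we repeat. Hence $\Phi\le1$.

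Every assignment satisfies, in $\mathbb Z_m$,
$$\sum_e\delta_e=\sum_{j\in\mathcal J}\sum_{s}s\,\ell(j,s)-\sum_{i\in\mathcal I}\sum_s s\,\ell(i,s).\tag{2}$$
Let $\sigma$ be the sum of all residues. The inner sum is $\kappa\sigma$ at a perfect facility, and $\kappa\sigma-\gamma$ at a facility with a defect of gap $\gamma$. Regularity gives $|\mathcal I|=|\mathcal J|$. So (2) equals $0$ if $\Phi=0$, and equals $\pm\gamma\ne0$ if $\Phi=1$. ∎

### A.7 Proof of Lemma 7

Take an optimal assignment. By Lemma 6 we may assume it has exactly one defect, with gap $\gamma$. Call $a_{e,v}$ the *label* of lane $e$ at facility $v$.

*Some block of the region carries two different labels.* Suppose instead that all lanes at each block $B$ of the region have one label $a_B$. The residues $s-a_B$, for $(v,s)\in B$, form a coset of the subgroup $\langle\gamma\rangle$. This coset contains $r_e-a_e$ for every lane $e$ at $B$. Adjacent blocks therefore have the same coset, and so do all blocks of the region. Let $\sigma'$ be the sum of its elements, and put
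$$S_B=\sum_{e\text{ at }B}(r_e-a_e)=\sum_{(v,s)\in B}\ell(v,s)\,(s-a_B)\in\mathbb Z_m .$$
Then $S_B=\kappa\sigma'$, except at the block of the defect, where $S_B=\kappa\sigma'-\gamma$.

Every block has degree $\kappa|\langle\gamma\rangle|$, so the region has equally many blocks on each side. The sums of $S_B$ over the two sides are equal, since each counts every lane of the region once. Hence $\gamma=0$, a contradiction.

*The two cells of the defect can be made to carry two labels between them.* Use Lemma 5(a) to move the defect to a block $B$ with at least two labels. Write $\gamma$ for its gap there, and run a tour. Suppose that, whenever the defect is in $B$, all lanes of its two cells have the same label.

A step along a lane incident with $B$ moves that lane between two cells of $B$. By Lemma 4, these cells form the defect just before or just after the step. They hold the same lanes in total at both moments, so these lanes have a single label. Neither cell is ever empty, because all loads are at least $\kappa-1\ge1$. Hence the set of labels in each cell of $B$ never changes during the tour.

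Every pair $(u,u+\gamma)$ in $B$ is the defect at some moment. So all cells of $B$ carry one and the same label, contrary to the choice of $B$. We may therefore stop at a moment when the two cells of the defect carry at least two labels between them.

*The heavy cell can be made to hold two different base slots.* If the heavy cell has only one label, perform one more slide. By Lemma 2, the new heavy cell holds all lanes of the old light cell and a lane of the old heavy cell. In either case the heavy cell, at facility $v$, now holds lanes $e$ and $f$ with $a_{e,v}<a_{f,v}$.

Shift all lanes of the network by one common amount, chosen so that the heavy cell has residue $a_{e,v}$. This preserves optimality, and gives
$$b_{e,v}=a_{e,v}<a_{f,v}\le b_{f,v}.\qquad ∎$$

### A.8 Proof of Lemma 8

Two trucks can collide at a facility only if they share a cell there. If $e$ has the strictly largest local base slot in a cell, then $t_e=b_e+m$ avoids all collisions of $e$ in that cell, whatever the other lanes choose. If it has the strictly smallest, then $t_e=b_e$ does so. To *release* such a lane at the cell, fix $t_e$ in this way and detach that end of $e$, making it a new leaf of the cell graph.

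There is at most one heavy cell. Its three local base slots are not all equal, so one is strictly largest or strictly smallest. Release that lane. The graph now has maximum degree at most two, and no cycle contains a fixed lane. In each cycle that has a cell with two different local base slots, release one lane at one such cell.

Each component is now of one of two kinds.

- It is a path with at most one fixed lane, which is an end lane. Choose the slots in order along the path, starting from the fixed lane if there is one. The preceding lane excludes at most one of the two options.
- It is a cycle in which the two local base slots agree at every cell. The cycle is even, so we can alternate between $b_e$ and $b_e+m$.

No two lanes collide in any cell. ∎

### A.9 Proofs of Theorems 2 and 3: Existence

**Theorem 2.** The hypotheses give $W\ge\bar w$, so we may shorten the windows to length $\bar w$. If $w=1$, every schedule is feasible. Assume $w\ge2$.

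Suppose the capacities have a common divisor $\kappa\ge2$. Put $m=\bar w$, and split each facility $v$ into at most $c_v/\kappa$ nonempty copies of capacity $\kappa$, each with at most $\kappa m$ lanes. Otherwise $\bar w$ is even. Put $\kappa=2$ and $m=\bar w/2$, and split $v$ into at most $c_v$ nonempty copies of capacity one, each with at most $\kappa m$ lanes. In both cases, a feasible schedule for the copies is feasible for the original network.

Add dummy facilities to equalize the two sides. Then add dummy lanes, with arbitrary transit times and windows, until the network is $\kappa m$-regular. Since $w\ge2$, both $\kappa$ and $m$ are at most $|\mathcal E|$, so the new network has polynomial size.

Apply Lemma 7 to each component. In the first case, take $t_e=b_e$. Trucks that use the same slot at a facility share a cell and a local base slot, so by Lemmas 6 and 7 there are at most $\kappa$ of them. In the second case, apply Lemma 8. Both schedules lie in the windows.

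**Theorem 3.** Condition 1 is clearly necessary. If it is tight everywhere, then in a solution every cell of $v$ has load $c_v$, and the two sides have equal total capacity. Identity (2) then gives condition 2.

Conversely, assume both conditions. If some degree bound is not tight, add dummy facilities of capacity $\kappa$ to one side, if needed, until the total capacities agree. Then add dummy lanes until all bounds are tight. The network remains connected. At least one dummy lane was added, so we can choose the dummy transit times to make $\sum_e\delta_e\equiv0\pmod m$.

Split each $v$ into $c_v/\kappa$ copies of degree $\kappa m$. If the result is disconnected, then two copies of some facility lie in different components. Exchange one lane between these copies. A regular bipartite multigraph of degree at least two has no bridge, since every edge lies in a union of two disjoint perfect matchings. So the exchange merges the two components.

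Repeat until the network is connected. Lemma 6 gives an assignment with $\Phi=0$, and its restriction to the original lanes is a solution. ∎

### A.10 Proofs of Theorems 2 and 3: Running Time

We do not need to know an optimal assignment in advance. The proofs of Lemmas 4–7 use optimality only to exclude two events: a step or chain decreases $\Phi$, or some facility has excess at least two. None of the steps and chains in these proofs increases $\Phi$.

Run the same constructions from an arbitrary assignment, testing for both events at the start and after every step or chain. In the second event, apply Lemma 3. In either event, restart with a smaller value of $\Phi$. Let the regular network have $N$ facilities and $E$ lanes. Initially $\Phi\le2E$, so there are at most $2E$ restarts.

While $\Phi\ge2$, the construction of Appendix A.6 causes a restart, at the latest when one defect steps into the facility of another. Once $\Phi\le1$, the assignment is optimal by (2).

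A chain requires one bipartite edge colouring and one graph search. A tour has at most $m$ chains. There are at most $Nm$ blocks, so one application of Lemma 5 uses at most $Nm$ tours. Between restarts, Lemma 5 is applied $O(N)$ times. The remaining parts of Lemmas 7 and 8, and the reductions of Appendix A.9, also take polynomial time. ∎
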